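\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\mA}{\mathcal{A}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vu}{\boldsymbol{u}}
\newcommand{\vU}{\boldsymbol{U}}
\newcommand{\ve}{\boldsymbol{e}}
\newcommand{\vw}{\boldsymbol{w}}
\newcommand{\vn}{\boldsymbol{n}}
\newcommand{\vt}{\boldsymbol{t}}
\newcommand{\emin}{\eta_{\min}}
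\newcommand{\emax}{\eta_{\max}}
\newcommand{\kub}{\kappa_{\rm ub}}
\newcommand{\klb}{\kappa_{\rm lb}}
\newcommand{\eps}{\varepsilon}
\newcommand{\du}{\,\mathrm{d}}
\newcommand{\rend}{\hfill$\clubsuit$}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{The Optimal Number of Constant Coefficient Solves for the Periodic
Serre-Green-Naghdi Constraint with Rough Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feng, Shirokoff and Choi preconditioned the elliptic constraint of the Serre-Green-Naghdi (SGN) equations by a constant coefficient operator. Their condition number bound has order $\chi^3+\chi s^2$, where $\chi$ is the ratio of the largest to the smallest depth and $s$ is the largest slope of the bottom. We determine how far this can be improved on a doubly periodic domain when the depth is only measurable, bounded, and bounded away from zero.

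The cubic term can be removed. We construct an explicit preconditioner for the equivalent scalar pressure equation that uses $17$ constant coefficient solves and has condition number $O(\chi(1+s^2))$. The remaining term cannot be removed. For an explicit depth and bottom, every linear method assembled from second order constant coefficient solves, arbitrary bounded pointwise weights and compact corrections needs order $\sqrt{\chi(1+s^2)}\log(1/\eps)$ solves to reach accuracy $\eps$ in the energy norm, provided $\chi(1+s^2)\ge2$ and $\eps\le1/8$. The new preconditioner attains this order. We also show that over a flat bottom the cubic law is optimal for linear methods whose weights are fixed functions of the local depth.
\end{abstract}

\section{Introduction}

The Serre-Green-Naghdi (SGN) equations \cite{Serre,GN} describe long water waves of large amplitude by adding dispersion to the shallow water equations. The dispersive terms have a computational price. At every step of a standard explicit time integrator, the depth-averaged velocity $\vu$ must be recovered from a momentum variable $\vU$ by solving $\mG\vu=\vU$, where
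\begin{equation}\label{eq:G}
\mG\vu=\eta\vu-\nabla\big(\tfrac13\eta^3\nabla\cdot\vu\big)-\nabla\big(\tfrac12\eta^2\nabla h\cdot\vu\big)
+\tfrac12\eta^2(\nabla\cdot\vu)\nabla h+\eta(\nabla h\cdot\vu)\nabla h .
\end{equation}
Here $\eta$ is the total water depth and $h$ is the bathymetry. Since $\eta$ changes in time, it is attractive to invert only operators with constant coefficients, for which the fast Fourier transform (FFT) is available. This paper asks how many such inversions are needed, in terms of the depth contrast and the bottom slope
\[
\chi=\emax/\emin,\qquad s=\|\nabla h\|_{L^\infty}.
\]

\subsection{Prior Work on the SGN Constraint and on FFT-Based Solvers}

The closest work is that of Feng, Shirokoff and Choi \cite{FSC}. For $\eta,\nabla h\in L^\infty$ with $\emin>0$, they give constants $\sigma^\star,\alpha^\star$ such that $\mA=\sigma^\star I-\alpha^\star\nabla(\nabla\cdot)$ preconditions $\mG$ with condition number at most
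\begin{equation}\label{eq:kub}
\kub=\max\Big\{\kappa_1,\ \frac{\lambda_+}{\lambda_-}\chi^3\Big\},\qquad
\kappa_1=\frac{\sigma^\star}{\emin},\qquad
\sigma^\star=\big\|\eta(1+\lambda_+|\nabla h|^2)\big\|_{L^\infty},
\end{equation}
where $\lambda_\pm=(4\pm\sqrt{13})/6$. For a flat bottom their bound is $\kub=\chi^3$. Note that $\chi\le\kappa_1\le\lambda_+\chi(1+s^2)$. They also prove that $\kub$ is within a constant factor of the best bound that a pointwise matrix inequality can certify for an operator of the form $\mA$. This leaves open whether either term of \eqref{eq:kub} limits other uses of constant coefficient solves. We know of no later improvement of \eqref{eq:kub} under the same hypotheses.

Other treatments of the constraint use multigrid \cite{Popinet} or change the model \cite{LM}. The reduction to a scalar equation for the non-hydrostatic pressure, and the projection structure behind it, are well known \cite{ABGS,NPT,GS}.

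Constant coefficient solves are also the basis of FFT methods for composite materials. There the accelerated methods take a number of steps proportional to the square root of the coefficient contrast \cite{EM,Zeman}; see \cite{MSM} for a comparison of several series expansions. The coefficients of $\mG$ have contrast at least $\chi^3$, so these estimates give no better than $\chi^{3/2}$ steps. Combining a fast solve with pointwise weights goes back to Concus and Golub \cite{CG} and was recently studied for high contrast data in \cite{Ladecky}. The analysis in both works uses derivatives of the coefficient.

Square root lower bounds are classical when the operator is accessible only through matrix-vector products \cite{Nemirovsky}, and there are negative results for preconditioners drawn from a fixed matrix algebra \cite{ST}. Neither covers a method that sees the coefficients and adapts arbitrary weights to them.

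\subsection{Contribution and Organization of the Paper}

We show that the two terms in \eqref{eq:kub} are of different natures. All results concern a doubly periodic domain. The lower bounds concern the linear schemes of Definition~\ref{def:scheme}.
\begin{enumerate}
\item \emph{The term $\chi^3$ is removable, with no regularity of $\eta$.} An explicit preconditioner for the pressure equation, made of $17$ solves, has condition number at most $C\kappa_1$ with $C$ absolute (Theorem~\ref{thm:upper}).
\item \emph{The term $\kappa_1$ is not removable.} For explicit data, every scheme with $m$ solves has error at least $\frac14\rho(\klb)^m$ (Theorem~\ref{thm:lower}), where
\begin{equation}\label{eq:klb}
\rho(\kappa)=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad
\klb=\frac{(1+\chi)^2}{4\chi}\Big(1+\frac{s^2}{4}\Big).
\end{equation}
The solves may be anisotropic, and the weights may depend on the data in any way. Together with the first result, this fixes the worst-case number of solves up to an absolute constant (Corollary~\ref{cor:main}).
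\item \emph{Pointwise formulas cannot remove the term $\chi^3$.} For a flat bottom and weights that are fixed functions of the value $\eta(x)$, the worst-case error is at least $\frac14\rho(\chi^3)^m$ (Theorem~\ref{thm:pointwise}). The preconditioner of \cite{FSC} attains $2\rho(\chi^3)^m$.
\end{enumerate}

Section~\ref{sec:background} sets up the operators and the class of schemes. The preconditioner is given in \S\ref{sec:precond} and the lower bounds in \S\ref{sec:lower}. The scope of the results is discussed in \S\ref{sec:discussion}. The three theorems are proved in the Appendices.

\section{Mathematical Background}\label{sec:background}

Throughout, $\Omega=\mathbb{T}^2$ is a rectangular torus with arbitrary periods, $\eta,\nabla h\in L^\infty(\Omega)$, and $\emin>0$. Maxima and minima of $\eta$ are essential ones. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ pairing and norm. The letters $c,C$ denote positive absolute constants.

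\subsection{The Constraint Operator and its Pressure Form}

Let $\mH=L^2(\Omega)^3$ and define
\[
\mD\vu=(\vu,\nabla\cdot\vu)\quad\text{for }\vu\in H_{\rm div}(\Omega),\qquad
\mC p=(\nabla p,p)\quad\text{for }p\in H^1(\Omega).
\]
The ranges of $\mD$ and $\mC$ are closed. They are orthogonal complements in $\mH$, by the definition of the weak gradient. The weak form of \eqref{eq:G} is $\mG=\mD^*M\mD$, with
\[
M(x)=\eta\begin{pmatrix} I+\nabla h\nabla h^T&\frac12\eta\nabla h\\[2pt] \frac12\eta\nabla h^T&\frac13\eta^2\end{pmatrix}.
\]
The quadratic form $a^2+ab+\frac13b^2$ has eigenvalues $\lambda_\pm$. Taking $a=\nabla h\cdot\vu$ and $b=\eta d$ for a vector $(\vu,d)\in\R^3$ gives, as in \cite[Appendix A]{FSC},
\begin{equation}\label{eq:Mbounds}
\diag(\eta,\eta,\lambda_-\eta^3)\preceq M\preceq\diag(\sigma^\star,\sigma^\star,\lambda_+\eta^3).
\end{equation}

Write the right-hand side as $\vU=\mD^*F$ with $F\in\mH$. For $\vU\in L^2$ one may take $F=(\vU,0)$. The equation $\mG\vu=\vU$ says that
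\begin{equation}\label{eq:split}
F=M\mD\vu+\mC p\qquad\text{for some }p\in H^1(\Omega).
\end{equation}
Applying $\mC^*M^{-1}$ gives the \emph{pressure equation}
\[
\mS p=\mC^*M^{-1}F,\qquad \mS=\mC^*M^{-1}\mC .
\]
For a flat bottom, $\mS p=3\eta^{-3}p-\nabla\cdot(\eta^{-1}\nabla p)$. The solution operator $F\mapsto\mD\vu$ therefore has two expressions,
\begin{equation}\label{eq:duality}
\Gamma_M\equiv\mD(\mD^*M\mD)^{-1}\mD^*=M^{-1}-M^{-1}\mC(\mC^*M^{-1}\mC)^{-1}\mC^*M^{-1}.
\end{equation}
This identity holds for every bounded, uniformly positive definite symmetric matrix field. With the notation $\|Y\|_M^2=(MY,Y)$, equation \eqref{eq:split} also gives
\begin{equation}\label{eq:pyth}
\|F\|_{M^{-1}}^2=(\mG\vu,\vu)+(\mS p,p).
\end{equation}

\subsection{Schemes Built from Constant Coefficient Solves}

A \emph{solve} is one application of $\Gamma_{M_0}$, where $M_0$ is any constant symmetric positive definite $3\times3$ matrix. The choice $M_\mA=\diag(\sigma^\star,\sigma^\star,\alpha^\star)$ inverts $\mA$. By \eqref{eq:duality}, the choice $M_0=\diag(\ell^{-2},\ell^{-2},1)$ inverts a scalar operator:
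\begin{equation}\label{eq:helm}
\mC(1-\ell^2\Delta)^{-1}\mC^*=M_0-M_0\Gamma_{M_0}M_0 .
\end{equation}
A \emph{weight} is multiplication by a real $3\times3$ matrix with entries in $L^\infty$.

\begin{definition}\label{def:scheme}
A \emph{scheme with $m$ solves} is an operator $T$ on $\mH$ of the form
\[
Y_0=F,\qquad Y_k=\Gamma_{M_k}\sum_{j<k}W_{kj}Y_j\quad(1\le k\le m),\qquad TF=\sum_{j\le m}W_{m+1,j}Y_j,
\]
where the $\Gamma_{M_k}$ are solves and the $W_{kj}$ are weights. The \emph{error} of an operator $T$ on $\mH$ is
\[
\err(T)=\sup_{F\ne0}\frac{\|TF-\Gamma_MF\|_M}{\|F\|_{M^{-1}}}.
\]
\end{definition}

The matrices $M_k$ and the weights may depend on $\eta$ and $h$, but not on $F$. The numerator is the energy norm of the error in the pair $(\vu,\nabla\cdot\vu)$, and $\err(0)=1$.

Let $\mP$ be a symmetric positive definite approximate inverse of $\mG$ or of $\mS$. Put $X=\mD\mP\mD^*$ in the first case and $X=\mC\mP\mC^*$ in the second. We say that $\mP$ \emph{uses $m$ solves} if $X$ is a scheme with $m$ solves. Suppose that $\mP\mG$, or $\mP\mS$, has condition number at most $\kappa$. Then $n$ steps of Chebyshev iteration reduce the energy error by the factor $2\rho(\kappa)^n$ \cite{Saad}. The resulting approximations of $\Gamma_M$ are
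\[
T=q(XM)X,\qquad\text{respectively}\qquad T=M^{-1}-M^{-1}q(XM^{-1})XM^{-1},
\]
for a polynomial $q$ of degree at most $n-1$. By \eqref{eq:split} and \eqref{eq:pyth}, in both cases
\begin{equation}\label{eq:cheb}
T\text{ is a scheme with }nm\text{ solves},\qquad \err(T)\le2\rho(\kappa)^n .
\end{equation}

\section{Preconditioner for the Operator $\mS$}\label{sec:precond}

Passing from $\mG$ to $\mS$ does not reduce the contrast of the coefficients, since $\eta^{-3}$ still varies by the factor $\chi^3$. It does move that contrast into the term without derivatives, where it can be averaged. For $j=0,1,2,3$ define a length, a smoothing operator and a positive function by
\[
\ell_j=\emin\,\chi^{j/5},\qquad E_j=(1-\ell_j^2\Delta)^{-2},\qquad
w_j=E_j\big(\ell_j^{-2}\eta^{-1}+\eta^{-3}\big).
\]
The preconditioner is
\begin{equation}\label{eq:P}
\mP f=\emin^3\,(1-\emin^2\Delta)^{-1}f+\sum_{j=0}^3E_j\Big(\frac{E_jf}{w_j}\Big).
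\end{equation}
By \eqref{eq:helm}, and because multiplication by a function $w$ equals $\mC^*\diag(0,0,w)\,\mC$, it uses $1+4\cdot4=17$ solves. Computing the four functions $w_j$ takes $8$ further solves, once for each $\eta$. When the Fourier transforms are shared, one application of $\mP$ takes ten scalar transforms.

\begin{theorem}\label{thm:upper}
Let $\Omega=\mathbb{T}^2$, $\eta,\nabla h\in L^\infty(\Omega)$ and $\emin>0$. The spectrum of $\mP\mS$ lies in $[c/\kappa_1,\ 5/\lambda_-]$. In particular, the condition number of $\mP\mS$ is at most
\[
C\kappa_1\le C\lambda_+\,\chi(1+s^2).
\]
The constants do not depend on $\eta$, $h$ or the periods of $\Omega$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The sum in \eqref{eq:P} is a continuous version of multilevel diagonal scaling \cite{BPX,Zhang}. What is special here is that four levels suffice for every $\chi$. The reason is that the two coefficients of $\mS$ are powers of the same function. By Jensen's inequality, wherever the local average of $\eta^{-3}$ is smaller than its maximum possible value by a power of $\chi$, so is the local average of $\eta^{-1}$. That gain pays for coarsening by the large factor $\chi^{1/5}$.

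\begin{remark}[Fourier--Galerkin discretization]\label{rmk:galerkin}
Let $\Pi_N$ be the $L^2$ projection onto a space spanned by Fourier modes that contains all wavenumbers $|\xi|\le N$. If $N\emin\ge\chi^{1/6}$, the bound $C\kappa_1$ also holds for $\Pi_N\mP\Pi_N$ as a preconditioner of $\Pi_N\mS\Pi_N$, uniformly in $N$. This is checked at the end of Appendix~\ref{app:upper}.\rend
\end{remark}

\begin{remark}[Conforming velocities]
The third component of $TF$ need not be exactly the divergence of the first two. Two more solves correct this. The operator $\Pi=\Gamma_{M_\mA}M_\mA$ is the $M_\mA$-orthogonal projection onto the range of $\mD$. Since $\kub^{-1}M_\mA\preceq M\preceq M_\mA$ \cite[Appendix A]{FSC}, its norm in $\|\cdot\|_M$ is at most $\sqrt{\kub}$. Also $\Pi\Gamma_M\Pi^*=\Gamma_M$. The output $\Pi T\Pi^*F=\mD\tilde\vu$ depends only on $\vU$, and taking $F=M\mD\vu$ gives
\[
\|\mD(\tilde\vu-\vu)\|_M\le\kub\,\err(T)\,\|\mD\vu\|_M .
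\]
As $\kub\le20\kappa_1^3$, a velocity in $H_{\rm div}$ with relative energy error $\eps\le\frac12$ costs $O(\sqrt{\kappa_1}\log(\kappa_1/\eps))$ solves.\rend
\end{remark}

\section{Lower Bounds on the Number of Solves}\label{sec:lower}

\subsection{Schemes with Arbitrary Weights}

Fix $0<\emin\le\emax$ and $s\ge0$ with $\klb>1$, and a circle $|x|=R$ inside a period cell. Near this circle let
\begin{equation}\label{eq:rings}
\eta(x)=\begin{cases}\emax&\text{if }\sin\dfrac{R}{|x|-R}>0,\\[4pt] \emin&\text{otherwise,}\end{cases}
\qquad\qquad h(x)=h_0+s|x| .
\end{equation}
Extend the data to $\Omega$ in any way that keeps $\emin\le\eta\le\emax$ and $|\nabla h|\le s$. The depth consists of concentric rings that accumulate on the circle, and the bottom is a cone.

\begin{theorem}\label{thm:lower}
Let $m\ge0$ and let $\klb$ be as in \eqref{eq:klb}.
\begin{enumerate}
\item[(a)] For the data \eqref{eq:rings}, every scheme $T$ with $m$ solves and every compact operator $\mK$ on $\mH$ satisfy
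\[
\err(T+\mK)\ge\tfrac14\,\rho(\klb)^m .
\]
\item[(b)] Let $\Lambda\ge1$ and $\eps<\frac14\rho(\klb)^m$. There are $\eta,h\in C^\infty(\Omega)$, with $\emin\le\eta\le\emax$ and $|\nabla h|\le s$, for which $\err(T)>\eps$ for every scheme with $m$ solves that obeys $\|W_{kj}\|_{L^\infty}\le\Lambda$ and $\Lambda^{-1}I\preceq M_k\preceq\Lambda I$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The difficulty is that the weights may oscillate together with the rings, so they cannot simply be frozen at a point. We show that a weak limit of schemes is still a sum of products in which each solve occurs at most once. Magnifying a point of the circle turns the exact solution operator into that of a medium with anisotropy $\klb$. What remains is a problem of rational approximation.

Let $m^\star(\chi,s,\eps)$ be the least $m$ such that all data with contrast at most $\chi$ and slope at most $s$ admit a scheme with $m$ solves and error at most $\eps$.

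\begin{corollary}\label{cor:main}
If $\chi(1+s^2)\ge2$ and $0<\eps\le\frac18$, then
\[
c\sqrt{\chi(1+s^2)}\,\log\frac1\eps\ \le\ m^\star(\chi,s,\eps)\ \le\ C\sqrt{\chi(1+s^2)}\,\log\frac1\eps .
\]
\end{corollary}

\begin{proof}
For $\kappa>1$ we have $2/\sqrt\kappa\le\log(1/\rho(\kappa))\le2/(\sqrt\kappa-1)$. The upper bound follows from Theorem~\ref{thm:upper} and \eqref{eq:cheb}. Theorem~\ref{thm:lower}(a) gives $m^\star\ge\frac12(\sqrt{\klb}-1)\log\frac1{4\eps}$. Here $\log\frac1{4\eps}\ge\frac13\log\frac1\eps$ and $\klb\ge\chi(1+s^2)/16$. Finally $\klb\ge1.03$, because one of $\chi$ and $1+s^2$ is at least $\sqrt2$.
\end{proof}

\begin{corollary}\label{cor:cond}
For the data \eqref{eq:rings}, every symmetric positive definite preconditioner for $\mG$ or $\mS$ that uses $m\ge1$ solves has condition number $\kappa\ge\klb/m^2$.
\end{corollary}

\begin{proof}
By \eqref{eq:cheb} and Theorem~\ref{thm:lower}(a), $2\rho(\kappa)^n\ge\frac14\rho(\klb)^{nm}$ for all $n$. Hence $\rho(\kappa)\ge\rho(\klb)^m$. Now use $\rho(\kappa)=\exp(-2\artanh\kappa^{-1/2})$ and $\tanh(my)\le m\tanh y$ for $y\ge0$.
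\end{proof}

Thus Theorem~\ref{thm:upper} has the best possible order for any fixed number of solves. When $\chi=1$ the data \eqref{eq:rings} can be chosen smooth, so the dependence on the slope is not caused by roughness.

\subsection{Schemes with Pointwise Weights}

Let the bottom be flat, and fix $\Omega$ and $\emin<\emax$. A \emph{pointwise rule with $m$ solves} is a choice of matrices $M_k$ and of bounded Borel functions $\widehat W_{kj}:[\emin,\emax]\to\R^{3\times3}$. To each depth $\eta$ it assigns the scheme $T_\eta$ with weights $W_{kj}(x)=\widehat W_{kj}(\eta(x))$.

\begin{theorem}\label{thm:pointwise}
For a flat bottom, every pointwise rule with $m$ solves satisfies
\[
\sup_\eta\ \err(T_\eta)\ge\tfrac14\,\rho(\chi^3)^m ,
\]
where $\eta$ ranges over the measurable depths with minimum $\emin$ and maximum $\emax$.
\end{theorem}

This is also proved in Appendix~\ref{app:lower}. Chebyshev iteration with the preconditioner $\mA$ of \cite{FSC} is a pointwise rule with error at most $2\rho(\chi^3)^m$. Its convergence rate is therefore exactly optimal in this class. The preconditioner \eqref{eq:P} escapes the bound because the functions $w_j$ are averages.

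\section{Discussion and Conclusions}\label{sec:discussion}

Under the hypotheses of \cite{FSC} on the data, and on a torus, the worst-case number of constant coefficient solves for a linear scheme has order $\sqrt{\chi(1+s^2)}\log(1/\eps)$. Over a flat bottom this is smaller by a factor of order $\chi$ than what any pointwise rule achieves.

Some limits should be kept in mind. The constant in Theorem~\ref{thm:upper} has not been optimized and we report no computations, so we do not know at which contrast \eqref{eq:P} overtakes $\mA$ in practice. The lower bounds are worst-case statements about the continuum operators. They leave room for faster methods when the gradient of $\eta$ is controlled, and they do not apply to multigrid, whose number of levels grows with the resolution. The conjugate gradient method is nonlinear in $F$; it is covered here through the condition number bound of Corollary~\ref{cor:cond}. We have not treated the general Lipschitz domains that \cite{FSC} also allows.

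\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Dividing $x$, $\eta$ and $h$ by $\emin$ changes neither $\kappa_1$ nor the spectrum of $\mP\mS$, so we take $\emin=1$. Set $V=\eta^{-3}\in[\chi^{-3},1]$ and
\[
S_0[p]=\int_\Omega V^{1/3}|\nabla p|^2+Vp^2,\qquad H[p]=\int_\Omega|\nabla p|^2+\chi Vp^2 .
\]
Inverting \eqref{eq:Mbounds}, and using $\sigma^\star=\kappa_1\ge\chi$ and $\lambda_-<1<\lambda_+$, gives
\begin{equation}\label{eq:S0H}
(\mS p,p)\le\lambda_-^{-1}S_0[p],\qquad H[p]\le\lambda_+\kappa_1\,(\mS p,p).
\end{equation}

We regard functions on $\Omega$ as periodic functions on $\R^2$. Then
\[
E_jg(x)=\int_{\R^2}k(y)\,g(x+\ell_jy)\du y,\qquad k(y)=\tfrac1{4\pi}|y|K_1(|y|),
\]
where $K_\nu$ is the modified Bessel function. The kernel is positive, has integral $1$ and decays exponentially. Since $(rK_1)'=-rK_0$ and $0<K_0<K_1$,
\begin{equation}\label{eq:kernel}
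|\nabla k|\le k .
\end{equation}
Put $v_j=E_jV\in[\chi^{-3},1]$. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
w_j\le\ell_j^{-2}v_j^{1/3}+v_j .
\end{equation}
We also use the elementary bound
\begin{equation}\label{eq:shift}
\int_\Omega|p(x+y)-p(x)|^2\du x\le|y|^2\|\nabla p\|^2\qquad(y\in\R^2).
\end{equation}
The following inequality is of Fefferman--Phong type \cite{Fefferman}.

\begin{lemma}\label{lem:FP}
For $p\in H^1(\Omega)$ and $0\le j\le3$ there is a function $\Phi_j\ge0$ with $\int_\Omega\Phi_j\le C\ell_j^2\|\nabla p\|^2$ such that, almost everywhere,
\begin{equation}\label{eq:FP}
p^2\le2v_j^{-1}E_j(Vp^2)+2v_j^{-1/18}\Phi_j .
\end{equation}
\end{lemma}

\begin{proof}
Let $z_x(y)=p(x+\ell_jy)-p(x)$ and $\Phi_j(x)=\big(\int k\,|z_x|^{36}\du y\big)^{1/18}$. Multiply the inequality $p(x)^2\le2p(x+\ell_jy)^2+2z_x(y)^2$ by $k(y)V(x+\ell_jy)$ and integrate in $y$. H\"older's inequality and $V\le1$ give
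\[
v_jp^2\le2E_j(Vp^2)+2v_j^{17/18}\Phi_j,
\]
which is \eqref{eq:FP}. Next apply the embedding $H^1(\R^2)\subset L^{36}(\R^2)$ to $k^{1/36}z_x$. By \eqref{eq:kernel},
\[
\Phi_j(x)\le C\int_{\R^2}k(y)^{1/18}\big(z_x(y)^2+\ell_j^2|\nabla p(x+\ell_jy)|^2\big)\du y .
\]
Integrate over $x\in\Omega$, and use \eqref{eq:shift} together with $\int k^{1/18}(1+|y|^2)\du y<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Step 1: The top of the spectrum.}
By \eqref{eq:kernel} and the Cauchy--Schwarz inequality, $(E_jg)^2\le E_j(g^2)$ and $|\nabla E_jg|^2\le\ell_j^{-2}E_j(g^2)$. Since $E_j$ is symmetric,
\begin{equation}\label{eq:top}
S_0[E_jg]\le\int_\Omega\big(\ell_j^{-2}V^{1/3}+V\big)E_j(g^2)=\int_\Omega w_jg^2 .
\end{equation}
Also $S_0[p]\le\|p\|_{H^1}^2$. By duality and \eqref{eq:S0H}, each of the five terms of $\mP$ is at most $\lambda_-^{-1}\mS^{-1}$ as a quadratic form. Hence $\mP\le5\lambda_-^{-1}\mS^{-1}$.

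\medskip\noindent\emph{Step 2: Reduction to a decomposition.}
We will write each $p\in H^1(\Omega)$ as
\begin{equation}\label{eq:stable}
p=p_*+\sum_{j=0}^3E_j\tilde g_j,\qquad\text{with}\qquad
\|p_*\|_{H^1}^2+\sum_{j=0}^3\int_\Omega w_j\tilde g_j^{\,2}\le CH[p].
\end{equation}
Given this, Cauchy--Schwarz and \eqref{eq:S0H} yield $(f,p)^2\le C\kappa_1(f,\mP f)(\mS p,p)$ for all $f\in H^{-1}(\Omega)$. The choice $p=\mS^{-1}f$ gives $\mS^{-1}\le C\kappa_1\mP$, which completes the proof.

\medskip\noindent\emph{Step 3: The decomposition.}
Define $\tau_j=\chi^{-t_j}$ and $\delta_j=2\chi^{-d_j}$, where $d_j=\frac{2j}5+\frac{t_j}3$ and
\[
\begin{array}{c|cccc}
j&0&1&2&3\\\hline
t_j&1.5&1.5&1.8&2.4\\
d_j&0.5&0.9&1.4&2
\end{array}
\]
Since $d_j\le t_j$, inequality \eqref{eq:jensen} gives
\begin{equation}\label{eq:wj}
w_j\le\delta_j\max\{1,\ v_j/\tau_j\}.
\end{equation}
For $j=0,1,2$ the table shows that $t_j\le t_{j+1}\le d_j+1$ and $\frac{2(j+1)}5+\frac{t_{j+1}}{18}\le d_j$. Therefore
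\begin{equation}\label{eq:exponents}
\tau_{j+1}\le\tau_j,\qquad \delta_j/\tau_{j+1}\le2\chi,\qquad \delta_j\,\ell_{j+1}^2\,\tau_{j+1}^{-1/18}\le2 .
\end{equation}

For $j=0,1,2$ we have $E_{j+1}=E_jQ_j$, where
\[
Q_j=\big(\vartheta+(1-\vartheta)(1-\ell_{j+1}^2\Delta)^{-1}\big)^2,\qquad\vartheta=\chi^{-2/5}\le1 .
\]
The operator $Q_j$ is convolution with an even probability measure $\mu_j$ on $\R^2$. Expanding its symbol at the origin gives $\int|y|^2\du\mu_j=8(\ell_{j+1}^2-\ell_j^2)$. Moreover $Q_jv_j=v_{j+1}$.

Let $\omega_j$ be the indicator function of $\{v_j\le\tau_j\}$, and set
\begin{gather*}
p_*=p-E_0p,\qquad g_*=(1-\omega_0)p,\qquad g_3=\omega_3p,\\
g_j=\omega_jp-Q_j(\omega_{j+1}p)\qquad(j=0,1,2).
\end{gather*}
The sum $\sum_jE_jg_j$ telescopes to $E_0(\omega_0p)$. So the identity in \eqref{eq:stable} holds with $\tilde g_0=g_*+g_0$ and $\tilde g_j=g_j$ for $j\ge1$.

\medskip\noindent\emph{Step 4: The terms $p_*$, $g_*$ and $g_3$.}
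For $y\ge0$ we have $(1+y)\big(1-(1+y)^{-2}\big)^2\le2y$. Taking $y=|\xi|^2$ gives $\|p_*\|_{H^1}^2\le2\|\nabla p\|^2$.

By \eqref{eq:jensen}, $w_0\le2v_0^{1/3}$. Lemma~\ref{lem:FP}, with $v_0\le1$ and $\tau_0^{-2/3}=\chi$, then gives
\[
\int_\Omega w_0g_*^2\le4\int_{\{v_0>\tau_0\}}\big(v_0^{-2/3}E_0(Vp^2)+\Phi_0\big)\le4\chi\int_\Omega Vp^2+C\|\nabla p\|^2 .
\]
By \eqref{eq:wj} and $V\ge\chi^{-3}$, we have $\int w_3g_3^2\le2\chi^{-2}\|p\|^2\le2\chi\int Vp^2$.

\medskip\noindent\emph{Step 5: The terms $g_0,g_1,g_2$.}
Write $x'=x+y$. By Jensen's inequality,
\[
w_j(x)g_j(x)^2\le\int w_j(x)\big[\omega_j(x)p(x)-\omega_{j+1}(x')p(x')\big]^2\du\mu_j(y).
\]
By \eqref{eq:wj}, the integrand is at most
\[
\begin{cases}
2\delta_j|p(x)-p(x')|^2+2\delta_j\big(1-\omega_{j+1}(x')\big)p(x')^2&\text{if }\omega_j(x)=1,\\[2pt]
\delta_j\tau_j^{-1}v_j(x)\,\omega_{j+1}(x')p(x')^2&\text{if }\omega_j(x)=0 .
\end{cases}
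\]
Add the two bounds and integrate in $x$ and $y$. Using \eqref{eq:shift}, $Q_jv_j=v_{j+1}$ and $\tau_{j+1}\le\tau_j$, we obtain
\[
\int_\Omega w_jg_j^2\le16\,\delta_j\ell_{j+1}^2\|\nabla p\|^2+2\delta_j\int_\Omega\min\{1,\ v_{j+1}/\tau_{j+1}\}\,p^2 .
\]
For $z>0$, the number $\min\{1,z\}$ is at most $z$ and at most $z^{1/18}$. Hence Lemma~\ref{lem:FP} gives
\[
\int_\Omega\min\{1,\ v_{j+1}/\tau_{j+1}\}\,p^2\le\frac{2}{\tau_{j+1}}\int_\Omega Vp^2+C\tau_{j+1}^{-1/18}\ell_{j+1}^2\|\nabla p\|^2 .
\]
By \eqref{eq:exponents} and $\tau_{j+1}\le1$, it follows that $\int w_jg_j^2\le CH[p]$. This proves \eqref{eq:stable}.
\end{proof}

\begin{proof}[Proof of the claim in Remark~\ref{rmk:galerkin}]
If $p=\Pi_Np$, applying $\Pi_N$ to the identity in \eqref{eq:stable} gives a decomposition with the same bound. For the top of the spectrum, $\ell_j\ge1$ and $N^6\ge\chi$ give
\[
S_0[(I-\Pi_N)E_jg]\le\|(I-\Pi_N)E_jg\|_{H^1}^2\le(\ell_jN)^{-6}\|g\|^2\le\int_\Omega w_jg^2,
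\]
because $w_j\ge\ell_j^{-2}\chi^{-1}$. So \eqref{eq:top} holds for $\Pi_NE_j$ with an extra factor $4$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:lower} and \ref{thm:pointwise}}\label{app:lower}

\subsection{Weak Limits of Schemes}

Let $Z$ be $\Omega$ or $\R^2$, and let $X_1,\dots,X_m$ be bounded operators on $L^2(Z)^3$. A \emph{word} is a product
\[
W_iX_{k_i}\cdots W_1X_{k_1}W_0,\qquad i\ge0,\quad k_1<\dots<k_i,
\]
where $W_0,\dots,W_i$ are weights. Its \emph{letters} are $X_{k_1},\dots,X_{k_i}$. Let $\mT(X_1,\dots,X_m)$ be the set of finite sums of words. A scheme with $m$ solves belongs to $\mT(\Gamma_{M_1},\dots,\Gamma_{M_m})$. The next lemma uses compact commutators in the same way as Tartar's construction of H-measures \cite{Tartar90}.

\begin{lemma}\label{lem:closure}
Suppose that the commutator $[X_k,\psi]$ is compact for all $k$ and all scalar $\psi\in C_c^\infty(Z)$. Let $T_n$ be a sequence of words with the same letters and uniformly bounded weights. Then a subsequence converges, in the weak operator topology, to an element of $\mT(X_1,\dots,X_m)$.
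\end{lemma}

\begin{proof}
Call a bounded sequence of operators $L_n$ \emph{local} if $[L_n,\psi]\to0$ strongly for every $\psi\in C_c^\infty(Z)$. A bounded sequence of weights is local, and multiplying a local sequence on the left by such weights keeps it local.

A local sequence has a weakly convergent subsequence. Its limit $L$ commutes with every $\psi$, so $L$ is a weight. Along that subsequence, $X_k(L_n-L)$ is local. Indeed,
\[
[X_k(L_n-L),\psi]=X_k[L_n,\psi]+[X_k,\psi](L_n-L),
\]
and a compact operator maps weakly null sequences to strongly null ones.

We claim that, along a subsequence, $T_n$ is a finite sum of terms $L_nQ$, where $L_n$ is local and $Q$ is a fixed word whose letters are among those of $T_n$. This is clear if $T_n$ has no letters. Multiplying such a term on the left by $W_nX_k$ gives
\[
W_nX_kL_nQ=\big(W_nX_k(L_n-L)\big)\,Q+W_n\,\big(X_kLQ\big),
\]
and both terms have the required form. The claim follows by induction on the number of letters. Passing to weak limits of the finitely many local sequences proves the lemma.
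\end{proof}

\subsection{Rational Approximation}

For $\kappa>1$ let
\[
\varphi_\kappa(\phi)=\frac{\cos^2\phi}{\cos^2\phi+\kappa\sin^2\phi}.
\]
The next lemma is the classical Blaschke product argument for approximation with prescribed poles; see \cite{Walsh}.

\begin{lemma}\label{lem:rational}
Let $\mB(z)=\prod_{k=1}^m\frac{z-a_k}{1-\bar a_kz}$ with $|a_k|<1$. Let $t$ be a rational function such that $t\mB$ has no pole in $|z|\le1$. Then for every $\phi_0$,
\[
\max_\phi\big|\varphi_\kappa(\phi-\phi_0)-t(e^{2i\phi})\big|\ge\tfrac14\big|\mB\big(\rho(\kappa)e^{2i\phi_0}\big)\big| .
\]
\end{lemma}

\begin{proof}
Put $\rho=\rho(\kappa)$, $z=e^{2i\phi}$ and $a=\rho e^{2i\phi_0}$. Then
\[
\varphi_\kappa(\phi-\phi_0)+\frac1{\kappa-1}
=\frac{2\kappa/(\kappa-1)}{(\kappa+1)-(\kappa-1)\cos2(\phi-\phi_0)}
=\frac{(1-\rho^2)^2}{4\rho}\,\frac{z}{(z-a)(1-\bar az)} .
\]
This extends $\varphi_\kappa(\phi-\phi_0)$ to a rational function $f(z)$. The function $(f-t)\,\mB\,\frac{z-a}{1-\bar az}$ is holomorphic on the closed unit disc. It has modulus $|f-t|$ on the circle and modulus $\frac14|\mB(a)|$ at $z=a$. The maximum principle gives the result.
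\end{proof}

We will need the symbol of a solve. Let $N_k=M_k^{-1}$. By \eqref{eq:duality}, $\Gamma_{M_k}$ is the Fourier multiplier with symbol
\[
\widehat\Gamma_k(\xi)=N_k-\frac{N_k\,b\,b^*N_k}{b^*N_k\,b},\qquad b=(i\xi,1).
\]
This is a smooth symbol of order zero. As $|\xi|\to\infty$,
\begin{equation}\label{eq:symbol}
\widehat\Gamma_k(\xi)=\gamma_k(\xi)+O(|\xi|^{-1}),\qquad
\gamma_k(\xi)=N_k-\frac{N_k\,b_0\,b_0^TN_k}{b_0^TN_k\,b_0},\quad b_0=(\xi,0).
\end{equation}
The matrix $\gamma_k$ is real, even and homogeneous of degree zero. Write $\xi=(\cos\phi,\sin\phi)$ and $z=e^{2i\phi}$. A quadratic form in $\xi$ is then a linear combination of $z^{-1}$, $1$ and $z$. The positive definite form $b_0^TN_kb_0$ is a positive multiple of $|z-a_k|^2=(z-a_k)(1-\bar a_kz)/z$ for some $|a_k|<1$. Therefore
\begin{equation}\label{eq:poles}
\text{each entry of }\ \gamma_k\cdot\frac{z-a_k}{1-\bar a_kz}\ \text{ is rational in $z$ and has no pole in }|z|\le1 .
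\end{equation}

\subsection{Magnifying the Rings}

Consider the data \eqref{eq:rings}. Let $\vn=(\cos\phi_0,\sin\phi_0)$, let $\vt$ be a unit vector orthogonal to $\vn$, and let $x_0=R\vn$. Identify $L^2(\Omega)$ with the functions in $L^2(\R^2)$ that vanish outside the period cell centered at $x_0$. Define
\[
(J_rF)(x)=r^{-1}F\big((x-x_0)/r\big),\qquad \iota f=(f\vt,0).
\]
The dilation $J_r$ is unitary on $L^2(\R^2)^3$. Set
\[
\beta_1=\frac{2\emin\emax}{\emin+\emax},\qquad
\beta_2=\Big(1+\frac{s^2}4\Big)\frac{\emin+\emax}2,\qquad\text{so that}\quad\frac{\beta_2}{\beta_1}=\klb .
\]
Let $\Theta$ be the Fourier multiplier on $L^2(\R^2)$ with symbol $\varphi_{\klb}(\phi-\phi_0)$, where $\phi$ is the polar angle of $\xi$. The proof of the next lemma follows the Murat--Tartar treatment of laminates \cite{Tartar09}.

\begin{lemma}\label{lem:homog}
For $f,g\in C_c^\infty(\R^2)$, as $r\to0$,
\[
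\beta_1\|J_r\iota f\|_{M^{-1}}^2\to\|f\|^2,\qquad
\beta_1\,(\Gamma_MJ_r\iota f,\ J_r\iota g)\to(\Theta f,g).
\]
\end{lemma}

\begin{proof}
All identities below hold on any fixed ball once $r$ is small. Let $\eta_r(y)=\eta(x_0+ry)$ and $\varsigma_r(y)=\sgn\sin\big(R/(|x_0+ry|-R)\big)$. For suitable constants $c_1,c_2$,
\begin{equation}\label{eq:twovalued}
\eta_r^{-1}=\beta_1^{-1}+c_1\varsigma_r,\qquad (1+s^2/4)\,\eta_r=\beta_2+c_2\varsigma_r .
\end{equation}
The function $\Psi(\lambda)=\int_0^\lambda\sgn\sin(R/\lambda')\du\lambda'$ is $O(\lambda^2)$, as one sees by substituting $R/\lambda'$ and integrating by parts. Hence the Lipschitz functions $\psi_r(y)=r^{-1}\Psi(|x_0+ry|-R)$ satisfy $\psi_r\to0$ and $\nabla\psi_r-\varsigma_r\vn\to0$ in $L^\infty_{\rm loc}$. From $\nabla\psi_r\cdot\vw_r=\nabla\cdot(\psi_r\vw_r)-\psi_r\nabla\cdot\vw_r$ we conclude:
\begin{equation}\label{eq:divcurl}
\text{if $\vw_r$ and $\nabla\cdot\vw_r$ are bounded in $L^2_{\rm loc}$, then }\ \varsigma_r\,\vn\cdot\vw_r\to0\ \text{ as distributions.}
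\end{equation}
In particular $\varsigma_r\rightharpoonup0$. Also $\nabla h(x_0+ry)\to s\vn$ locally uniformly, and when $\nabla h=s\vn$ the vector $(\vt,0)$ is an eigenvector of $M$ with eigenvalue $\eta$. With \eqref{eq:twovalued}, this proves the first limit.

For the second, decompose $J_r\iota f=M\mD\vu+\mC p$ as in \eqref{eq:split}, and put $(\vu_r,d_r)=J_r^*\mD\vu$ and $(\ve_r,q_r)=J_r^*\mC p$. These fields are bounded in $L^2(\R^2)$ by \eqref{eq:pyth}, and
\[
\nabla\cdot\vu_r=rd_r,\qquad\nabla q_r=r\ve_r,\qquad\operatorname{curl}\ve_r=0 .
\]
By Rellich's theorem $q_r\to0$ in $L^2_{\rm loc}$, since every limit point is a constant that lies in $L^2(\R^2)$. Along a subsequence, $\vu_r\rightharpoonup\vu_0$ and $\ve_r\rightharpoonup\ve_0$, with $\nabla\cdot\vu_0=0$ and $\operatorname{curl}\ve_0=0$. Up to terms that tend to zero in $L^2_{\rm loc}$, the three components of the decomposition are
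\begin{align*}
f&=\eta_r\,\vt\cdot\vu_r+\vt\cdot\ve_r,\\
0&=(1+s^2)\eta_r\,\vn\cdot\vu_r+\tfrac12s\eta_r^2d_r+\vn\cdot\ve_r,\\
0&=\tfrac12s\eta_r^2\,\vn\cdot\vu_r+\tfrac13\eta_r^3d_r .
\end{align*}
Eliminating $d_r$ gives, in the same sense,
\[
\vt\cdot\vu_r=\eta_r^{-1}(f-\vt\cdot\ve_r),\qquad(1+s^2/4)\,\eta_r\,\vn\cdot\vu_r+\vn\cdot\ve_r=0 .
\]
Apply \eqref{eq:divcurl} to $\vu_r$, and to the image of $f\vt-\ve_r$ under the rotation that takes $\vt$ to $\vn$. The latter field has divergence $\vn\cdot\nabla f$. By \eqref{eq:twovalued}, the limit equations are
\[
\beta_1\,\vt\cdot\vu_0+\vt\cdot\ve_0=f,\qquad\beta_2\,\vn\cdot\vu_0+\vn\cdot\ve_0=0 .
\]
In Fourier variables $\widehat{\vu}_0$ is orthogonal to $\xi$ and $\widehat{\ve}_0$ is parallel to $\xi$. Solving gives
\[
\beta_1\,\vt\cdot\widehat{\vu}_0=\frac{\beta_1(\xi\cdot\vn)^2}{\beta_1(\xi\cdot\vn)^2+\beta_2(\xi\cdot\vt)^2}\,\widehat f=\varphi_{\klb}(\phi-\phi_0)\widehat f .
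\]
This limit does not depend on the subsequence. Since $(\Gamma_MJ_r\iota f,J_r\iota g)=(\vt\cdot\vu_r,g)$, the lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\noindent\emph{Part (a).} We prove the bound for every $T\in\mT(\Gamma_{M_1},\dots,\Gamma_{M_m})$. Let $\eps=\err(T+\mK)$ and $\rho=\rho(\klb)$.

\medskip\noindent\emph{Step 1: Choice of a point on the circle.}
Let $a_k$ be as in \eqref{eq:poles} and let $\mB$ be the corresponding product in Lemma~\ref{lem:rational}. By Jensen's formula, the mean of $\log|\mB|$ over $|z|=\rho$ is $\sum_k\log\max\{\rho,|a_k|\}\ge m\log\rho$. Fix $\phi_0$ with
\begin{equation}\label{eq:phi0}
|\mB(\rho e^{2i\phi_0})|\ge\rho^m ,
\end{equation}
and define $x_0$, $J_r$, $\iota$ and $\Theta$ with this angle.

\medskip\noindent\emph{Step 2: Passage to the plane.}
Let $X_k$ be the Fourier multiplier on $L^2(\R^2)^3$ with symbol $\gamma_k$. Commutators of $X_k$ with $C_c^\infty$ functions are compact, by the first commutation lemma of \cite{Tartar90}. The same is true of $\Gamma_{M_k}$, which is a pseudodifferential operator of order zero on $\Omega$.

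Let $\zeta\in C_c^\infty$ be supported inside the period cell and equal to $1$ near $x_0$. Then $\zeta(\Gamma_{M_k}-X_k)\zeta$ is compact, for two reasons. By Poisson summation, the periodic and planar kernels with symbol $\widehat\Gamma_k$ differ by a smooth function on $\operatorname{supp}\zeta\times\operatorname{supp}\zeta$. By \eqref{eq:symbol}, the bounded symbol $\widehat\Gamma_k-\gamma_k$ tends to zero at infinity.

Form $\widetilde T\in\mT(X_1,\dots,X_m)$ from $T$ by replacing each $\Gamma_{M_k}$ with $X_k$ and extending the weights periodically. Moving one factor $\zeta$ to each side of each letter, modulo compact operators, shows that $\zeta^{m+1}(T+\mK-\widetilde T)\zeta^{m+1}$ is compact. For $f,g\in C_c^\infty(\R^2)$, the fields $J_r\iota f$ and $J_r\iota g$ tend weakly to zero and are eventually supported where $\zeta=1$. Hence
\[
\big((T+\mK)J_r\iota f,\ J_r\iota g\big)=\big(J_r^*\widetilde TJ_r\,\iota f,\ \iota g\big)+o(1).
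\]

\medskip\noindent\emph{Step 3: The weak limit.}
The $X_k$ commute with translations and dilations. So $J_r^*\widetilde TJ_r$ is obtained from $\widetilde T$ by replacing each weight $W$ with $W(x_0+r\,\cdot)$, and these weights are uniformly bounded. By Lemma~\ref{lem:closure}, $J_r^*\widetilde TJ_r$ converges weakly along a sequence $r\to0$ to some $T_\infty\in\mT(X_1,\dots,X_m)$. The definition of the error gives
\begin{equation}\label{eq:bilinear}
\big|\big((T+\mK-\Gamma_M)F,F'\big)\big|\le\eps\,\|F\|_{M^{-1}}\|F'\|_{M^{-1}}\qquad(F,F'\in\mH).
\end{equation}
Take $F=J_r\iota f$ and $F'=J_r\iota g$, and apply Lemma~\ref{lem:homog}. In the limit,
\begin{equation}\label{eq:limit}
\|\beta_1\,\iota^*T_\infty\iota-\Theta\|_{L^2\to L^2}\le\eps .
\end{equation}

\medskip\noindent\emph{Step 4: Freezing the weights.}
Choose a common Lebesgue point of the finitely many weights of $T_\infty$, and conjugate \eqref{eq:limit} by dilations that magnify this point. The operators $X_k$ and $\Theta$ are unchanged. The weights converge to constant matrices, boundedly and locally in measure, and hence strongly as operators. So \eqref{eq:limit} also holds with constant weights.

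In that case $\beta_1\iota^*T_\infty\iota$ is a Fourier multiplier. Its symbol $t(e^{2i\phi})$ is a linear combination of products of entries of the $\gamma_k$, with each $k$ occurring at most once in each product. By \eqref{eq:poles}, $t\mB$ has no pole in $|z|\le1$. Lemma~\ref{lem:rational} and \eqref{eq:phi0} now give $\eps\ge\frac14\rho^m$.

\medskip\noindent\emph{Part (b).} Mollify the data \eqref{eq:rings}. This gives smooth data with the same bounds, whose matrices $M^{(n)}$ converge to $M$ almost everywhere. Since $\Gamma_{M^{(n)}}-\Gamma_M=\Gamma_{M^{(n)}}(M-M^{(n)})\Gamma_M$, the solution operators converge strongly.

Suppose that for every $n$ some scheme $T_n$ with the stated bounds has error at most $\eps$ for $M^{(n)}$. Along a subsequence its constant matrices converge to positive definite limits $M_k$, so its solves converge in norm to $\Gamma_{M_k}$. By Lemma~\ref{lem:closure} with $Z=\Omega$, a further subsequence of $T_n$ converges weakly to some $T\in\mT(\Gamma_{M_1},\dots,\Gamma_{M_m})$. Passing to the limit in \eqref{eq:bilinear}, with $\mK=0$, gives $\err(T)\le\eps$ for the data \eqref{eq:rings}. This contradicts the bound just proved. \qed

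\subsection{Proof of Theorem~\ref{thm:pointwise}}

Let $\eps$ be the supremum in the theorem, and fix $\theta\in(0,1)$. Let $\eta$ equal $\emin$ on $n$ equal, equally spaced strips parallel to the $x_1$-axis that fill the fraction $\theta$ of $\Omega$. Let $\eta=\emax$ on the remaining set $\Omega_+$, and take $F=(0,0,1_{\Omega_+})$. Below, $O(1/n)$ refers to the $L^2$ norm as $n\to\infty$, with the rule and $\theta$ fixed.

\medskip\noindent\emph{Step 1: The output of the scheme.}
Call a field $Y$ \emph{two-valued} if it equals a constant $Y^+$ on $\Omega_+$ and a constant $Y^-$ elsewhere. Its mean is $\bar Y=\theta Y^-+(1-\theta)Y^+$. The wavenumbers of $Y-\bar Y$ are parallel to $(0,1)$, and their lengths are at least a fixed multiple of $n$. By \eqref{eq:symbol},
\[
\Gamma_{M_k}Y=\widehat\Gamma_k(0)\,\bar Y+\gamma_k(0,1)\,(Y-\bar Y)+O(1/n).
\]
The weights of the rule act on $Y^\pm$ by matrices that depend on neither $\theta$ nor $n$. By induction, $T_\eta F$ is two-valued up to $O(1/n)$, and its values are polynomials in $\theta$ of degree at most $m$ that do not depend on $n$. Write its third component on $\Omega_+$ as $3\emax^{-3}(1-q(\theta))$, with $\deg q\le m$.

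\medskip\noindent\emph{Step 2: The exact solution.}
Let
\[
p_0=\frac{1-\theta}{1-\theta+\chi^3\theta},\qquad d=3\eta^{-3}\big(1_{\Omega_+}-p_0\big).
\]
The function $d$ has mean zero over each period of the strips. Hence $d=\nabla\cdot\vu$ for a periodic field $\vu=(0,u_2(x_2))=O(1/n)$. Then $F=M\mD\vu+\mC p_0+O(1/n)$, and so $\Gamma_MF=(0,0,d)+O(1/n)$.

\medskip\noindent\emph{Step 3: Comparison.}
The matrix $M$ is diagonal, and $\|F\|_{M^{-1}}^2=3\emax^{-3}|\Omega_+|$. Keep only the third component of the error on $\Omega_+$ and let $n\to\infty$. This gives $|p_0-q(\theta)|\le\eps$ for all $\theta\in(0,1)$, and by continuity for all $\theta\in[0,1]$.

Put $\theta=\sin^2\phi=(2-z-z^{-1})/4$, where $z=e^{2i\phi}$. Then $p_0=\varphi_{\chi^3}(\phi)$, and $z^mq(\theta)$ is a polynomial in $z$. Lemma~\ref{lem:rational} with $\mB(z)=z^m$ gives $\eps\ge\frac14\rho(\chi^3)^m$. \qed

\end{document}
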